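\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\title{Efficient Neighborhood Selection beyond Walk Summability:\\ Graphical Models of Bounded Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every Gaussian graphical model on a graph of bounded degeneracy, for example a planar graph, can be recovered in polynomial time from $O(\kappa^{-2}\log n)$ samples, where $\kappa$ is the smallest absolute partial correlation of an edge. This sample size is optimal. No walk summability, incoherence, eigenvalue or degree condition is imposed, and the exponent of the running time depends only on the degeneracy. In these models the greedy search at a single node can see essentially no signal, so our algorithms let nodes reuse each other's estimated neighborhoods, although they cannot tell which estimates are correct. The same method learns discrete Markov random fields on these graphs, at any temperature and with hard constraints, given only a lower bound on the conditional mutual information of the edges.
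\end{abstract}

\section{Introduction}

A graphical model records which variables of a large system interact directly. In spatial statistics the graph is often drawn on a map, and in gene networks it often has a few hubs among many nodes of small degree. Such graphs are sparse in a hereditary sense: each subgraph has a node of small degree. The weights, on the other hand, need not be benign. Smoothness priors and approximate conservation laws produce information matrices that are nearly singular and far from diagonally dominant.

The usual estimators of the graph either fit the whole information matrix \cite{glasso} or regress each variable on the others \cite{mb}. Their guarantees rest on assumptions about the weights. This paper shows that hereditary sparsity of the graph can replace all of these assumptions, except the necessary one that edges are not too weak.

\subsection{Related Work}

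Johnson et al.\ \cite{johnson} analyzed forward-backward selection under a restricted eigenvalue condition. Anandkumar et al.\ \cite{anandkumar} treated walk summable models with small local separators. For Ising models, Bresler \cite{bresler} proved that some undiscovered neighbor of a node always has a noticeable influence on it, and turned this into a greedy algorithm. Yang, Etesami and Kiyavash \cite{yek}, whose paper is our starting point, carried this approach to Gaussian models that are walk summable with a fixed margin. They asked for a technique that works without walk summability, and suggested that it would have to use the zero pattern of the information matrix.

Later work removed the dependence on the condition number. Let $\Delta$ be the maximum degree. Misra et al.\ \cite{misra} learn every Gaussian model from $O(\Delta\kappa^{-2}\log n)$ samples by exhaustive search, in time $n^{O(\Delta)}$, and $\Omega(\kappa^{-2}\log n)$ samples are necessary \cite{wwr}. Kelner et al.\ \cite{kkmm} obtain a fixed polynomial running time for attractive models, with $O(\Delta\kappa^{-2}\log(1/\kappa)\log n)$ samples, and for walk summable models, with $O(\Delta\kappa^{-4}\log n)$ samples. They also give models on which greedy selection fails. Sparse regression is tractable when the graph of the covariates is known and has small treewidth \cite{kkmr}. The general structure learning problem is listed as open in \cite{shen}. Even for planar graphs, where $\Delta$ can be of order $\kappa^{-2}$, the only earlier algorithms we know that allow arbitrary weights and use logarithmically many samples take time $n^{\Omega(\Delta)}$.

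For discrete models, exhaustive search again takes time $n^{O(\Delta)}$ \cite{bms}. The faster methods of \cite{bresler,hkm,km,vml} apply to all graphs, but their sample bounds are at least exponential in the total interaction strength at a node, and they exclude hard constraints.

Two earlier works are closest to ours in their use of the graph. Tandon and Ravikumar \cite{tandon} recover the edges at the hubs of an Ising model from the neighborhoods of the other nodes. Korhonen et al.\ \cite{kfp} learn graphs of bounded treewidth with polynomially many small independence tests, assuming faithfulness and an exact oracle.

\subsection{Our contribution}

We study two questions left by \cite{yek}. (1) Without walk summability, is there a measure of influence that can be estimated from few samples and stays away from zero while neighbors remain undiscovered? (2) Can the zero pattern alone make neighborhood selection efficient?

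For the first question, the direct extension fails. There are triangle free models of degeneracy 2 in which both ends of an edge are almost independent of every set of fewer than $c\kappa^{-2}$ other nodes (Proposition \ref{prop:fail}). However, a neighbor $j$ taken together with \emph{its own} neighborhood always has a large influence. Correct estimates therefore spread from node to node. This gives a greedy algorithm that learns every Gaussian model of degeneracy $k$ in time $n^{k+2}\,\mathrm{poly}(k/\kappa)$, once the empirical covariance matrix is formed (Theorem \ref{thm:greedy}).

For the second question, we give an algorithm that is also optimal in its sample size (Theorem \ref{thm:gauss}). For planar graphs it uses $O(\kappa^{-2}\log n)$ samples and $n^7\log n\cdot\mathrm{poly}(1/\kappa)$ operations. The difficulty is that a node cannot verify its estimate, so wrong estimates spread along with correct ones. We ration what each node may pass on, so that the number of false edges in circulation is proportional to the number of nodes that are still unresolved. This argument does not use Gaussianity. It also learns discrete models whose edges have conditional mutual information at least $\gamma$, from $O(\gamma^{-1}\log(2/\gamma)\log n)+\mathrm{poly}(1/\gamma)$ samples for fixed degeneracy and alphabet (Theorem \ref{thm:discrete}). The first term is again optimal.

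Section \ref{sec:prelim} fixes notation and collects basic inequalities. Section \ref{sec:greedy} answers the first question and Section \ref{sec:main} the second. Section \ref{sec:discrete} treats discrete models. The longer proofs are in Section \ref{sec:appendix}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian graphical models}

Let $G=(V,E)$ with $V=\{1,\dots,n\}$ and $n\ge2$. We write $\Nb_i$ for the neighborhood of $i$ and $S_i$ for its current estimate. We observe $N$ independent samples of a random vector $X$. The allowed failure probability is $\delta\in(0,1/2]$, and $\Lambda=\log(n/\delta)>1$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant. Running times count arithmetic operations.

In the Gaussian case, $X$ has mean zero, covariance $\Sigma\succ0$ and information matrix $J=\Sigma^{-1}$, and $\{i,j\}\in E$ if and only if $J_{ij}\neq0$. The empirical covariance is $\hat\Sigma=N^{-1}\sum_tx^{(t)}(x^{(t)})^T$. We write $\Sigma_{ii|S}$ for conditional variances and $\rho_{ij|S}$ for conditional correlations. A hat means that the quantity is computed from $\hat\Sigma$. The marginal law of $X_W$ has information matrix
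\begin{equation}\label{eq:marg}
(\Sigma_{W,W})^{-1}=J_{W,W}-J_{W,W^c}(J_{W^c,W^c})^{-1}J_{W^c,W}.
\end{equation}
The model is walk summable if $J$ stays positive definite when each off-diagonal entry $J_{ij}$ is replaced by $-|J_{ij}|$. We do not assume this. Our only condition on the weights is the following one, from \cite{wwr,misra}.

\begin{assumption}\label{asm:gauss}
$X$ is Gaussian, and $|J_{ij}|\ge\kappa\sqrt{J_{ii}J_{jj}}$ for every edge $\{i,j\}$, where $\kappa\in(0,1)$.
\end{assumption}

\subsection{Degeneracy}

\begin{definition}
Let $k\ge1$ be an integer and $\theta\in(0,1]$. A graph is \emph{$k$-degenerate} if every nonempty $U\subseteq V$ contains a node with at most $k$ neighbors in $U$. It is \emph{$(k,\theta)$-sparse} if every $U$ contains at least $\theta|U|$ such nodes.
\end{definition}

A $(k,\theta)$-sparse graph is $k$-degenerate. Conversely, if all subgraphs have average degree at most $\mu<k+1$, then the graph is $(k,1-\frac{\mu}{k+1})$-sparse by Markov's inequality. Thus planar graphs are $(6,\frac17)$-sparse, and $k$-degenerate graphs are both $(2k,\frac1{2k+1})$-sparse and $(4k,\frac12)$-sparse. Graphs that exclude a fixed minor have bounded degeneracy. So do preferential attachment graphs with a fixed number of edges per new node and, with high probability, random graphs $G(n,c/n)$. None of these families has bounded degree.

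\subsection{Information theoretic quantities}

Let $H$ denote entropy (differential entropy in the Gaussian case) and $I$ mutual information. All our models have the local Markov property, so $H(X_i|X_S)=H(X_i|X_{V\setminus\{i\}})$ whenever $\Nb_i\subseteq S\subseteq V\setminus\{i\}$. We say that the model has \emph{edge information} $\gamma$ if
\begin{equation}\label{eq:gamma}
I(X_i;X_j|X_{V\setminus\{i,j\}})\ge\gamma\qquad\text{for all }\{i,j\}\in E.
\end{equation}
Under Assumption \ref{asm:gauss}, this holds with $\gamma=-\frac12\log(1-\kappa^2)\ge\kappa^2/2$.

\begin{lemma}\label{lem:info}
Let $G$ be $k$-degenerate, and suppose that \eqref{eq:gamma} holds. If $S\subseteq V\setminus\{i\}$ misses $m$ neighbors of $i$, then
\begin{equation}\label{eq:missing}
H(X_i|X_S)-H(X_i|X_{V\setminus\{i\}})\ge\lceil m/k\rceil\gamma .
\end{equation}
Moreover, $\lceil|\Nb_i|/k\rceil<\kappa^{-2}$ under Assumption \ref{asm:gauss}, and $\lceil|\Nb_i|/k\rceil\le\gamma^{-1}\log q$ if $X_i$ takes at most $q$ values.
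\end{lemma}
\begin{proof}
See Appendix \ref{app:info}.
\end{proof}

Similar degree bounds were derived from walk summability in \cite{yek,kkmm}. Here they follow from the zero pattern.

\section{Greedy neighborhood selection via a block mutual information test}\label{sec:greedy}

We first explain why the search at a node needs outside help.

\begin{proposition}\label{prop:fail}
For every integer $m\ge1$ and every $\epsilon\in(0,1/2]$, there is a Gaussian model on a triangle free, $2$-degenerate graph that satisfies Assumption \ref{asm:gauss} with $\kappa=1/(5\sqrt m)$ and has an edge with the following property. If $i$ is either end of this edge, then
\[
I(X_i;X_A|X_S)\le\epsilon\qquad\text{for all disjoint }A,S\subseteq V\setminus\{i\}\text{ with }|A|+|S|<m/2 .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:fail}.
\end{proof}

Since $\epsilon$ does not depend on $\kappa$, no threshold on the mutual information lets such a node leave the empty set, even if it may add any fixed number of variables at once. The next lemma identifies the larger sets that are worth trying.

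\begin{lemma}\label{lem:block}
Suppose that \eqref{eq:gamma} holds. Let $T\subseteq V\setminus\{i\}$, $j\in\Nb_i\setminus T$ and $B=(\Nb_j\cup\{j\})\setminus(T\cup\{i\})$. Then $I(X_i;X_B|X_T)\ge\gamma$.
\end{lemma}
\begin{proof}
Let $Z=(T\cup\Nb_j)\setminus\{i\}$. By the chain rule, the left side is at least $H(X_j|X_Z)-H(X_j|X_Z,X_i)$. The first term is at least $H(X_j|X_{V\setminus\{i,j\}})$, and the second equals $H(X_j|X_{V\setminus\{j\}})$.
\end{proof}

Algorithm \ref{alg:greedy} uses this test with $S_j$ in place of $\Nb_j$. Here $\hat I(X_i;X_B|X_T)=\frac12\log(\hat\Sigma_{ii|T}/\hat\Sigma_{ii|T\cup B})$. The forward part collects every neighbor whose own estimate is correct. The backward part guesses $k$ more neighbors and prunes.

\begin{algorithm}[ht]
\caption{Greedy selection of blocks}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE \textit{Input:} $\hat\Sigma,k,\Delta,\kappa$.\quad\textit{Output:} $S_1,\dots,S_n$, all initially empty.
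\FOR{each of $n$ sweeps, and each $i\in V$ in turn}
\STATE $T\leftarrow\emptyset$
\FOR{$\lceil2\kappa^{-2}\rceil$ steps, stopping early if $T=V\setminus\{i\}$}
\STATE $B_j\leftarrow(S_j\cup\{j\})\setminus(T\cup\{i\})$ for all $j\notin T\cup\{i\}$
\STATE $T\leftarrow T\cup B_{j^*}$, where $j^*=\argmax_{j\notin T\cup\{i\}}\hat I(X_i;X_{B_j}|X_T)$
\ENDFOR
\FOR{each $A\subseteq V\setminus\{i\}$ with $|A|\le k$}
\STATE $Z\leftarrow T\cup A\cup S_i$, \quad $S'\leftarrow\{j\in Z:|\hat\rho_{ij|Z\setminus\{j\}}|\ge\kappa/2\}$
\STATE If $|S'|\le\Delta$, set $S_i\leftarrow S'$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Structural Consistency}

The $(k+1)$-core of $G$ is what remains after repeatedly deleting nodes of degree at most $k$. It is empty exactly when $G$ is $k$-degenerate.

\begin{theorem}\label{thm:greedy}
Suppose that Assumption \ref{asm:gauss} holds, that all degrees are at most $\Delta$, and that $1\le k\le\Delta$. If $N\ge C\Delta\kappa^{-4}\log(n/\delta)$, then with probability at least $1-\delta$, Algorithm \ref{alg:greedy} returns $S_i=\Nb_i$ for every $i$ outside the $(k+1)$-core. Given $\hat\Sigma$, it takes $n^{k+2}\,\mathrm{poly}(\Delta/\kappa)$ operations. In particular, with $\Delta=\lfloor k\kappa^{-2}\rfloor$ it recovers every $k$-degenerate graph.
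\end{theorem}
\begin{proof}
See Appendix \ref{app:greedy}.
\end{proof}

The proof bounds the length of the forward part by a potential argument, as in \cite{bresler,yek}. Our potential is the conditional precision $1/\Sigma_{ii|T}$, which lies in $(0,J_{ii}]$ however large $\Sigma_{ii}$ is.

\section{Neighborhood selection via sharing}\label{sec:main}

Algorithm \ref{alg:greedy} spends extra samples because $T$ may contain many non-neighbors. We now arrange that a constant fraction of the unresolved nodes see only a bounded number of them.

\subsection{The sharing and pruning algorithms}

Let $G$ be $(k,\theta)$-sparse with degrees at most $\Delta$, and put
\[
L=\lfloor4k/\theta\rfloor,\qquad s=\Delta+L .
\]
The algorithm sees the data only through a loss $\ell_i(S)$, defined for $S\subseteq V\setminus\{i\}$ with $|S|\le s$. Given a threshold $\tau>0$, define
\[
\mathrm{score}_i(S)=\ell_i(S)+\frac{\tau}{k}|S|,\qquad
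\mathrm{prune}_i(T)=\{j\in T:\ \ell_i(T\setminus\{j\})-\ell_i(T)>\tau\}.
\]
Penalized scores of this kind are standard \cite{ct,ebic}. The issue is how to minimize them without visiting $n^\Delta$ sets.

Algorithm \ref{alg:share} merges the current estimates into one undirected graph $F$, in which $F_i$ denotes the current neighborhood of $i$. A node may enter its estimate into $F$ only when all but $k$ of the corresponding edges are already there. Algorithm \ref{alg:main} then lets each node search near $F_i$. In \cite{yek} symmetry is used to delete edges at the end, whereas here it supplies candidates throughout.

\begin{algorithm}[ht]
\caption{Sharing by symmetry}\label{alg:share}
\begin{algorithmic}[1]
\STATE \textit{Input:} $S_1,\dots,S_n$ and $k$.\quad\textit{Output:} a graph $F$ on $V$.
\STATE Start with no edges in $F$ and no marked nodes.
\WHILE{some unmarked $i$ has $|S_i\setminus F_i|\le k$}
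\STATE Mark $i$, and add to $F$ the edges $\{i,j\}$ with $j\in S_i\setminus F_i$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Neighborhood selection via sharing}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textit{Input:} the losses $\ell_i$, and $k,\theta,\Delta,\tau$.\quad\textit{Output:} $S_1,\dots,S_n$, all initially empty.
\FOR{each of $\lceil2\theta^{-1}\log n\rceil$ rounds}
\STATE Compute $F$ from scratch by Algorithm \ref{alg:share}.
\FOR{each $i\in V$ and $A\subseteq V\setminus\{i\}$ with $|A|\le k$ and $|F_i\cup A|\le s$}
\STATE $S'\leftarrow\mathrm{prune}_i(F_i\cup A)$
\STATE If $\mathrm{score}_i(S')<\mathrm{score}_i(S_i)$, set $S_i\leftarrow S'$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Efficiency}

In each round a node tries at most $n^k$ sets $A$, and each trial needs $O(s)$ values of the loss. Algorithm \ref{alg:share} takes $O(sn^2)$ operations. The cost of Algorithm \ref{alg:main} is therefore dominated by
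\begin{equation}\label{eq:cost}
O(\theta^{-1}s\,n^{k+1}\log n)
\end{equation}
evaluations of the loss, on sets of size at most $s$.

\subsection{Correctness}

We isolate the statistical input in one deterministic condition.

\begin{definition}\label{def:acc}
The losses are \emph{accurate} if there is $\eta>0$ with $(L+2)\eta<\tau$ such that the following holds. For all $i$ and all $S\subseteq V\setminus\{i\}$ with $|S|\le s$, writing $m=|\Nb_i\setminus S|$ and $f=|S\setminus\Nb_i|$,
\begin{align}
\ell_i(S)-\ell_i(\Nb_i)&\ge2\tau\lceil m/k\rceil-\eta(m+f),\label{eq:acc1}\\
\ell_i(S)-\ell_i(\Nb_i)&\le\eta\qquad\text{if }m=0.\label{eq:acc2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:local}
Suppose that the losses are accurate. Then:
\begin{itemize}
\item[(a)] $\Nb_i$ is the unique minimizer of $\mathrm{score}_i$ among sets of size at most $s$;
\item[(b)] if $\Nb_i\subseteq T\subseteq V\setminus\{i\}$ and $|T\setminus\Nb_i|\le L$, then $\mathrm{prune}_i(T)=\Nb_i$.
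\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:acc1},
\[
\mathrm{score}_i(S)-\mathrm{score}_i(\Nb_i)\ge\frac{2\tau m}{k}-\eta(m+f)+\frac{\tau(f-m)}{k}=\Big(\frac\tau k-\eta\Big)(m+f).
\]
This is positive for $S\ne\Nb_i$, because $L\ge k$. For (b), the difference $\ell_i(T\setminus\{j\})-\ell_i(T)$ is at least $2\tau-(L+1)\eta-\eta>\tau$ if $j\in\Nb_i$. It is at most $\eta+L\eta<\tau$ otherwise.
\end{proof}

\begin{theorem}\label{thm:correct}
If $G$ is $(k,\theta)$-sparse, its degrees are at most $\Delta$, and the losses are accurate, then Algorithm \ref{alg:main} returns $S_i=\Nb_i$ for all $i$.
\end{theorem}
\begin{proof}
Call $W\subseteq V$ \emph{settled} if $S_i=\Nb_i$ for all $i\in W$, and $W$ can be ordered so that each of its nodes has at most $k$ neighbors in $G$ other than earlier nodes of $W$. The empty set is settled. By Lemma \ref{lem:local}(a), a correct estimate is never replaced, so a settled set stays settled. Suppose that $W$ is settled at the start of a round, and let $U=V\setminus W$.

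\emph{Step 1: $F$ contains every edge of $G$ that meets $W$.} Every marked node $i$ has $S_i\subseteq F_i$, so it is enough to show that Algorithm \ref{alg:share} marks all of $W$. If not, let $i$ be the first node of $W$ that is unmarked at termination. Each earlier neighbor $j$ of $i$ is marked and has $i\in\Nb_j=S_j\subseteq F_j$. Hence $|S_i\setminus F_i|=|\Nb_i\setminus F_i|\le k$, and the loop could not have terminated.

\emph{Step 2: $F$ has at most $k|U|$ false edges,} that is, edges outside $E$. Each node adds at most $k$ edges, and the nodes of $W$ add only edges of $G$.

\emph{Step 3: many nodes of $U$ find their neighborhoods.} By Step 2, at most $\theta|U|/2$ nodes meet more than $4k/\theta$ false edges. At least $\theta|U|$ nodes of $U$ have at most $k$ neighbors in $U$. So there is $U'\subseteq U$ with $|U'|\ge\theta|U|/2$ whose nodes have at most $k$ neighbors in $U$ and meet at most $L$ false edges.

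Let $i\in U'$ and $A=\Nb_i\setminus F_i$. Step 1 gives $A\subseteq U$, so $|A|\le k$. The set $F_i\cup A$ consists of $\Nb_i$ and at most $L$ other nodes, so the algorithm tries it. By Lemma \ref{lem:local}, it is pruned to $\Nb_i$, and $S_i=\Nb_i$ from then on.

Appending $U'$ to the order of $W$ shows that $W\cup U'$ is settled at the end of the round. After $t$ rounds, some settled set therefore omits at most $(1-\theta/2)^tn$ nodes. This is less than $1$ for $t=\lceil2\theta^{-1}\log n\rceil$.
\end{proof}

Removing a constant fraction of the nodes of a sparse graph in each round is a familiar device in distributed computing \cite{be}. There the graph is known, and each node knows when it has been removed. Here the set $W$ exists only in the analysis, and the estimates of the other nodes may be arbitrary.

\subsection{Sample Complexity}

\begin{theorem}[Main theorem]\label{thm:gauss}
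Suppose that Assumption \ref{asm:gauss} holds and that $G$ is $(k,\theta)$-sparse. Run Algorithm \ref{alg:main} with
\[
\ell_i(S)=N\log\hat\Sigma_{ii|S},\qquad\Delta=\lfloor k\kappa^{-2}\rfloor,\qquad\tau=N\kappa^2/32 .
\]
If
\[
N\ge C\,\frac{k}{\theta}\cdot\frac{\log(n/\delta)}{\kappa^2},
\]
then it recovers $G$ with probability at least $1-\delta$. It takes $O(Nn^2+\theta^{-1}s^4n^{k+1}\log n)$ operations, where $s\le5k/(\theta\kappa^2)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\begin{corollary}
Under Assumption \ref{asm:gauss} alone, every planar graph is recovered from $O(\kappa^{-2}\log(n/\delta))$ samples in $O(Nn^2+\kappa^{-8}n^7\log n)$ operations. Every $k$-degenerate graph is recovered from $O(k\kappa^{-2}\log(n/\delta))$ samples in $O(Nn^2+k^4\kappa^{-8}n^{4k+1}\log n)$ operations.
\end{corollary}

\subsection{Optimality}

For fixed $k$ and $\theta$, the sample size in Theorem \ref{thm:gauss} cannot be improved by more than a constant factor. We repeat the argument of \cite{wwr} to make clear that it needs only graphs with one edge.

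\begin{proposition}
Let $\kappa^2\le1/2$. An estimator that succeeds with probability at least $1/2$ on all one-edge models satisfying Assumption \ref{asm:gauss} needs $N\ge\kappa^{-2}\big(\frac12\log\binom n2-\log2\big)$.
\end{proposition}
\begin{proof}
Take standard Gaussian variables that are independent, except for one uniformly random pair with correlation $\kappa$. Each such law has divergence $-\frac12\log(1-\kappa^2)\le\kappa^2$ from the product law. The mutual information between the pair and the data is thus at most $N\kappa^2$. Now apply Fano's inequality.
\end{proof}

\section{Discrete graphical models}\label{sec:discrete}

\begin{assumption}\label{asm:disc}
$X$ takes values in $[q]^V$ with $q\ge2$. Its law is proportional to $\prod_K\psi_K(x_K)$, where $\psi_K\ge0$ and $K$ ranges over the cliques of $G$ with at most $r+1$ nodes, $r\ge1$. The model has edge information $\gamma\in(0,1]$.
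\end{assumption}

The factors may be arbitrarily large, and they may vanish. On a $k$-degenerate graph, $r=k$ allows all cliques. Ising models, Potts models and colorings have $r=1$.

Put $\Delta=\lfloor k\gamma^{-1}\log q\rfloor$ and, as before, $s=\Delta+L$. For $|S|\le s$, let $\phi(y,x_S)$ be the vector of all indicators $\mathbf 1\{y=b,\ x_B=z\}$, where $b\in[q]$, $B\subseteq S$, $|B|\le r$ and $z\in[q]^B$. Its dimension is at most
\[
D=q(qs+1)^r .
\]
Consider the logistic models $Q_w(y|x_S)\propto\exp\langle w,\phi(y,x_S)\rangle$, and set
\[
\ell_i^*(S)=\inf_w\ -\sum_{t=1}^N\log Q_w\big(x_i^{(t)}\,\big|\,x_S^{(t)}\big).
\]
There is no constraint on $w$. As the loss we use a computed value $\ell_i(S)\in[\ell_i^*(S),\ell_i^*(S)+2]$.

\begin{theorem}\label{thm:discrete}
Suppose that Assumption \ref{asm:disc} holds and that $G$ is $(k,\theta)$-sparse. Run Algorithm \ref{alg:main} with this loss and $\tau=N\gamma/(64\log(2q/\gamma))$. If
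\[
N\ge C\,\frac k\theta\cdot\frac{\log(2q/\gamma)}{\gamma}\,\big(\log(n/\delta)+D\log D\big),
\]
then it recovers $G$ with probability at least $1-\delta$, in $n^{k+1}\,\mathrm{poly}(N)$ operations.
\end{theorem}
\begin{proof}
See Appendix \ref{app:discrete}.
\end{proof}

For fixed $k$, $\theta$ and $q$, the number $D$ is polynomial in $1/\gamma$ and independent of $n$. The coefficient of $\log n$ has the optimal order, including its logarithm.

\begin{proposition}\label{prop:lowerd}
Let $\gamma\le1/2$. An estimator that succeeds with probability at least $1/2$ on all binary models on matchings that satisfy Assumption \ref{asm:disc} needs $N\ge\frac{\log(1/\gamma)}{2\gamma}\log\frac n5$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:lowerd}.
\end{proof}

\begin{remark}
The exponent in Theorem \ref{thm:discrete} is unlikely to be replaceable by $o(k)$. For $|K|=k+1$, the law on $\{\pm1\}^V$ proportional to $1+\frac12\prod_{j\in K}x_j$ has a $(k,1)$-sparse graph and constant edge information. As observed in \cite{bgs,km}, finding $K$ amounts to learning a sparse parity with noise, which is conjectured to take time $n^{\Omega(k)}$. We do not prove a corresponding lower bound for Gaussian models.
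\end{remark}

\section{Conclusion and future work}

We have shown that the exponent in the cost of neighborhood selection can be reduced from the maximum degree to the order of the degeneracy. For Gaussian models of bounded degeneracy, this removes walk summability and all spectral assumptions at the optimal sample size. For discrete models it removes all bounds on the interaction strength. Our results are theoretical: we report no simulations, and a running time of order $n^7$ is too large for practice. Two questions remain.
\begin{itemize}
\item Can planar Gaussian models be learned from $O(\kappa^{-2}\log n)$ samples in nearly quadratic time?
\item Can all Gaussian models be learned from $f(k,\kappa)\log n$ samples in time $f(k,\kappa)\,n^{O(1)}$, with an exponent independent of the degeneracy $k$?
\end{itemize}
On regular graphs the degeneracy equals the degree, so our methods do not settle the second question.

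\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:info}}\label{app:info}

Greedy coloring shows that $G$ has a proper coloring with $k+1$ colors, and $\Nb_i$ uses at most $k$ of them. Hence $\Nb_i\setminus S$ contains an independent set $M$ with $|M|=\lceil m/k\rceil$. Let $R=V\setminus(M\cup\{i\})$. Since $S\subseteq R$, the left side of \eqref{eq:missing} is at least
\begin{align*}
I(X_i;X_M|X_R)&=H(X_M|X_R)-H(X_M|X_R,X_i)\\
&\ge\sum_{j\in M}\Big(H(X_j|X_{V\setminus\{i,j\}})-H(X_j|X_R,X_i)\Big).
\end{align*}
Here we applied the chain rule to both terms and used that conditioning reduces entropy. As $M$ is independent, $\Nb_j\subseteq R\cup\{i\}$ for $j\in M$. So each summand equals $I(X_i;X_j|X_{V\setminus\{i,j\}})\ge\gamma$, which proves \eqref{eq:missing}.

Now take $S=\emptyset$. In the discrete case, the left side of \eqref{eq:missing} is at most $\log q$. In the Gaussian case, $J_{M,M}$ is diagonal. Its Schur complement in the submatrix of $J$ on $M\cup\{i\}$ is positive, so
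\[
0<J_{ii}-\sum_{j\in M}J_{ij}^2/J_{jj}\le J_{ii}(1-|M|\kappa^2).
\]

\subsection{Proof of Proposition \ref{prop:fail}}\label{app:fail}

The variables are $y_1,y_2$, then $v_1,\dots,v_{2m}$, and $w_{jl}$ for $1\le j<l\le2m$. Let $c_{jl}=1$ if $j$ and $l$ lie in the same half of $\{1,\dots,2m\}$, and $c_{jl}=1/2$ otherwise. Put
\[
\sigma_1=\sum_{j\le m}v_j,\quad\sigma_2=\sum_{j>m}v_j,\quad a_1=\sigma_1-y_1+\tfrac12y_2,\quad a_2=\sigma_2-y_2+\tfrac12y_1 .
\]
Define $J$ by the positive definite form
\[
x^TJx=y_1^2+y_2^2+(a_1^2+a_1a_2+a_2^2)+\sum_{j<l}c_{jl}(w_{jl}-v_j+v_l)^2+\epsilon\sum_jv_j^2 .
\]
Expanding gives
\[
a_1^2+a_1a_2+a_2^2=(\sigma_1^2+\sigma_1\sigma_2+\sigma_2^2)-\tfrac32(y_1\sigma_1+y_2\sigma_2)+\tfrac34(y_1^2-y_1y_2+y_2^2).
\]
The coefficient of $v_jv_l$ in this expression is $2c_{jl}$, and it is cancelled by the term containing $w_{jl}$. So the edges are $y_1y_2$, the pairs $y_1v_j$ for $j\le m$, the pairs $y_2v_j$ for $j>m$, and the pairs $w_{jl}v_j$ and $w_{jl}v_l$. This graph has no triangle. Deleting first the $w$'s and then the $v$'s shows that it is $2$-degenerate.

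The diagonal entries of $J$ are $7/4$ at the $y$'s, $3m/2+\epsilon\le2m$ at the $v$'s, and $c_{jl}$ at $w_{jl}$. The three kinds of edges have absolute partial correlations $3/14$, at least $3/(4\sqrt{3.5m})$, and at least $1/(2\sqrt m)$. All are at least $1/(5\sqrt m)$.

By symmetry, let $i$ be the node $y_1$, and put $T=A\cup S$. We use the formula
\[
\Sigma_{ii|T}=\max\{x_i^2/(x^TJx):\ x\ne0,\ x_T=0\}.
\]
Applied with no conditioning, it gives $\Sigma_{ii}\le1$. Each variable of $T$ carries at most two of the indices $1,\dots,2m$, and $2|T|<m$. So there are $j\le m<l$ that no variable of $T$ carries. Set $y_1=1$, $y_2=0$, $v_j=1$, $v_l=-1/2$, all other $v$'s to zero, and $w_{uu'}=v_u-v_{u'}$ for all $u<u'$. This vector vanishes on $T$ and has $a_1=a_2=0$, so $x^TJx=1+5\epsilon/4$. Therefore
\[
I(X_i;X_A|X_S)\le I(X_i;X_T)=\tfrac12\log\frac{\Sigma_{ii}}{\Sigma_{ii|T}}\le\tfrac12\log(1+5\epsilon/4)\le\epsilon .
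\]

\subsection{Proof of Theorem \ref{thm:greedy}}\label{app:greedy}

The algorithm uses only principal submatrices of $\hat\Sigma$ of order at most $s_1=(\lceil2\kappa^{-2}\rceil+2)(\Delta+1)$. It performs $n^2$ node updates, and each inverts $O(\kappa^{-2}n+n^k)$ of these submatrices. This gives the running time.

\emph{Concentration.} For $d\le N$, all singular values of a standard Gaussian $N\times d$ matrix lie within $\sqrt d+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ \cite{ds}. Apply this with $t^2=4s_1\Lambda$ to the whitened samples of $X_W$, for each of the at most $n^{s_1}$ nonempty sets $W$ with $|W|\le s_1$. Let $\epsilon=\kappa/8$. Since $s_1=O(\Delta\kappa^{-2})$, our bound on $N$ implies that, with probability at least $1-\delta$, all these sets satisfy
\[
(1-\epsilon)K\preceq\hat K\preceq(1+\epsilon)K,\qquad\text{where }K=(\Sigma_{W,W})^{-1},\ \hat K=(\hat\Sigma_{W,W})^{-1}.
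\]
In particular, $|\hat K_{uv}-K_{uv}|\le\epsilon\sqrt{K_{uu}K_{vv}}$. We work on this event. By \eqref{eq:marg}, $K_{uu}\le J_{uu}$ for all $u\in W$. Moreover, if $W$ contains a node $j$ and all its neighbors, then $K_{ju}=J_{ju}$ for all $u\in W$.

\emph{Backward part.} Suppose that $Z\supseteq\Nb_i$, and take $W=Z\cup\{i\}$. Then $|K_{ij}|/\sqrt{K_{ii}K_{jj}}$ is zero for $j\in Z\setminus\Nb_i$ and at least $\kappa$ for $j\in\Nb_i$. Its empirical version is $|\hat\rho_{ij|Z\setminus\{j\}}|$. This is at most $\epsilon/(1-\epsilon)\le\kappa/7$ in the first case, and at least $(\kappa-\epsilon)/(1+\epsilon)\ge7\kappa/9$ in the second. So $S_i$ becomes $\Nb_i$. Since $Z$ always contains $S_i$, it never changes again.

\emph{Forward part.} Let $j\in\Nb_i$ have $S_j=\Nb_j$. We claim that $j\in T$ at the end of the forward part. The function $\pi(T)=1/\hat\Sigma_{ii|T}$ is positive and nondecreasing in $T$. It equals $\hat K_{ii}$ for $W=T\cup\{i\}$, so it is at most $\frac98J_{ii}$.

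Suppose that $j\notin T$ before some step, and take $W=T\cup B_j\cup\{i\}$, which contains $j$ and $\Nb_j$. Eliminating $j$ by a Schur complement gives
\[
\pi(T\cup B_j)-\pi(T)\ge\pi(W\setminus\{i\})-\pi(W\setminus\{i,j\})=\frac{\hat K_{ij}^2}{\hat K_{jj}}\ge\frac{(\kappa-\epsilon)^2}{1+\epsilon}J_{ii}\ge\frac{49}{72}\kappa^2J_{ii}.
\]
The chosen block increases $\pi$ by at least as much. If $j$ were never added, then $\lceil2\kappa^{-2}\rceil$ steps would raise $\pi$ above $\frac{49}{36}J_{ii}>\frac98J_{ii}$. This proves the claim.

\emph{Induction.} Let $V_0=\emptyset$, and let $V_{t+1}$ consist of the nodes with at most $k$ neighbors outside $V_t$. Suppose that all estimates in $V_t$ are correct after sweep $t$, and let $i\in V_{t+1}$. In sweep $t+1$, the set $T$ contains $\Nb_i\cap V_t$. The choice $A=\Nb_i\setminus V_t$ then gives $Z\supseteq\Nb_i$, so $S_i=\Nb_i$ afterwards. The set $V_n$ is the complement of the $(k+1)$-core. The last sentence of the theorem follows from the degree bound in Lemma \ref{lem:info}.

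\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Forming $\hat\Sigma$ takes $O(Nn^2)$ operations, and one loss takes $O(s^3)$. The running time follows from \eqref{eq:cost}. By Lemma \ref{lem:info}, all degrees are at most $\Delta$. By Theorem \ref{thm:correct}, it remains to show that the losses are accurate with probability at least $1-\delta$. We use a union bound graded by the distance to $\Nb_i$, as in the analysis of exhaustive search in \cite{kkmm}. We may take $C=22000$, so that $N\ge4400s\Lambda$.

Fix $i$. Differences of $\ell_i$ are invariant under rescaling, so assume $J_{ii}=1$. Let $y\in\mathbb R^N$ list the samples of $X_i$. Then $y=\mu+\xi$, where $\mu$ is a linear combination of the sample vectors of $\Nb_i$, and $\xi$ is a standard Gaussian vector independent of the samples of all other nodes. Let $P_S$ be the orthogonal projection onto the span of the sample vectors of $S$, and put $R(S)=\|y-P_Sy\|^2=N\hat\Sigma_{ii|S}$.

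Let $S\ne\Nb_i$ with $|S|\le s$. Take $m$ and $f$ as in Definition \ref{def:acc}, and put $h=m+f\le2s$ and $W=S\cup\Nb_i$. Since $P_W\mu=P_{\Nb_i}\mu=\mu$,
\begin{align}
R(S)-R(\Nb_i)&=\|(P_W-P_S)y\|^2-\|(P_W-P_{\Nb_i})y\|^2\notag\\
&\ge\tfrac12\|\mu-P_S\mu\|^2-\|(P_W-P_S)\xi\|^2-\|(P_W-P_{\Nb_i})\xi\|^2 .\label{eq:rss}
\end{align}
The three squared norms in \eqref{eq:rss} have the laws $u\chi^2_{N-|S|}$, $\chi^2_m$ and $\chi^2_f$, where $u=\Sigma_{ii|S}-1$. Also $R(\Nb_i)\sim\chi^2_{N-|\Nb_i|}$. By Lemma \ref{lem:info},
\[
u\ge\log\Sigma_{ii|S}\ge u_0:=\lceil m/k\rceil\kappa^2,\qquad u_0\le1 .
\]

Each of the events $\chi^2_d>d+2\sqrt{dx}+2x$ and $\chi^2_d<d-2\sqrt{dx}$ has probability at most $e^{-x}$ \cite{lm}. Take $x=4h\Lambda$. Except with probability $3(\delta/n)^{4h}$, the first squared norm is at least $uN/2$, and each of the other two is at most $14h\Lambda$. With $x=4\Lambda$, we get $N/2\le R(\Nb_i)\le2N$ except with probability $2(\delta/n)^4$. At most $n^{2h}$ pairs $(i,S)$ have a given $h\ge1$. So all these bounds hold simultaneously, except with probability
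\[
2n(\delta/n)^4+3\sum_{h\ge1}n^{2h}(\delta/n)^{4h}\le\delta .
\]

When they hold, \eqref{eq:rss} gives $R(S)-R(\Nb_i)\ge u_0N/4-28h\Lambda$. Hence
\[
\frac{R(S)}{R(\Nb_i)}\ge1+\frac{u_0}8-\frac{56h\Lambda}N\ge\Big(1+\frac{u_0}8\Big)\Big(1-\frac{56h\Lambda}N\Big).
\]
For $0\le z\le1/2$ we have $\log(1+z)\ge z/2$ and $\log(1-z)\ge-2z$. Therefore
\[
\ell_i(S)-\ell_i(\Nb_i)\ge\frac{N\kappa^2}{16}\lceil m/k\rceil-112h\Lambda .
\]
This is \eqref{eq:acc1} with $\eta=112\Lambda$. Condition \eqref{eq:acc2} holds because $R$ is nonincreasing. Finally, $L+2\le6k/\theta$ and $6\cdot112\cdot32<22000$, so $(L+2)\eta<\tau$.

\subsection{Proof of Theorem \ref{thm:discrete}}\label{app:discrete}

By Lemma \ref{lem:info}, all degrees are at most $\Delta$. We show that the losses are accurate, so that Theorem \ref{thm:correct} applies, and then that they can be computed. Fix $i$ and $S\neq\Nb_i$ with $|S|\le s$, and take $m$, $f$ and $h=m+f$ as before. For $b\in[q]$, define
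\[
p_b=\mathbb P(X_i=b\,|\,X_{V\setminus\{i\}}),\qquad\bar p_b=\E[p_b|X_S],\qquad v(X_S)=\sum_b\Var(\sqrt{p_b}\,|\,X_S),\qquad\bar v=\E\,v(X_S).
\]

\emph{Step 1: missing neighbors make $\bar v$ large.} Let $\epsilon=(\gamma/2q)^2\le1/16$. For $0\le z\le1/\epsilon$,
\begin{equation}\label{eq:tlogt}
z\log z-z+1\le4\log(1/\epsilon)\,(\sqrt z-1)^2 .
\end{equation}
Indeed, for $z\le4$ the left side is at most $(z-1)^2\le9(\sqrt z-1)^2$, and $9\le4\log16$. For $z>4$ it is at most $z\log z$, and $z\le4(\sqrt z-1)^2$.

The left side of \eqref{eq:missing} equals $\E\sum_bg_b$, where $g_b=\E[p_b\log(p_b/\bar p_b)\,|\,X_S]$. If $\bar p_b<\epsilon$, then $g_b\le\bar p_b\log(1/\bar p_b)\le\sqrt{\bar p_b}\le\gamma/(2q)$. Otherwise we apply \eqref{eq:tlogt} with $z=p_b/\bar p_b$ and get
\[
g_b\le4\log(1/\epsilon)\,\E\big[(\sqrt{p_b}-\sqrt{\bar p_b})^2\,\big|\,X_S\big]\le8\log(1/\epsilon)\Var(\sqrt{p_b}\,|\,X_S).
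\]
The last inequality uses $\E[\sqrt{p_b}\,|\,X_S]\le\sqrt{\bar p_b}$. Lemma \ref{lem:info} now gives $\lceil m/k\rceil\gamma\le16\log(2q/\gamma)\,\bar v+\gamma/2$. It follows that
\begin{equation}\label{eq:vbar}
N\bar v\ge2\tau\lceil m/k\rceil ,
\end{equation}
the case $m=0$ being trivial.

\emph{Step 2: the logistic models cannot overfit.} We combine a count of sufficient statistics, as in universal coding \cite{shtarkov}, with the square root likelihood ratio bound of \cite{bc}. Condition on the samples $x_S^{(1)},\dots,x_S^{(N)}$. For $y\in[q]^N$, let $M(y)=\sup_w\prod_tQ_w(y_t|x_S^{(t)})$. For every $w$, the product depends on $y$ only through $\sum_t\phi(y_t,x_S^{(t)})$, which takes at most $(N+1)^D$ values. If $c$ sequences share one value, then each has $M(y)\le1/c$. Hence $\sum_yM(y)\le(N+1)^D$.

Let $\ell_i^0$ be the negative conditional log-likelihood of the samples of $X_i$ under the true probabilities $p_b$. Write $\E'$ for expectation given the samples of $X_S$. By Cauchy--Schwarz,
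\begin{align*}
\E'\exp\frac{\ell_i^0-\ell_i^*(S)}2&=\sum_y\sqrt{M(y)}\,\prod_t\E\big[\sqrt{p_{y_t}}\,\big|\,X_S=x_S^{(t)}\big]\\
&\le(N+1)^{D/2}\prod_t\Big(\sum_b\E\big[\sqrt{p_b}\,\big|\,X_S=x_S^{(t)}\big]^2\Big)^{1/2}
=(N+1)^{D/2}\prod_t\sqrt{1-v(x_S^{(t)})}.
\end{align*}
The unconditional expectation is thus at most $(N+1)^{D/2}e^{-N\bar v/2}$. By Markov's inequality,
\begin{equation}\label{eq:mdl}
\ell_i^*(S)-\ell_i^0\ge N\bar v-D\log(N+1)-8h\Lambda
\end{equation}
except with probability $(\delta/n)^{4h}$. By the union bound of Appendix \ref{app:gauss}, \eqref{eq:mdl} holds for all $(i,S)$ with probability at least $1-\delta$.

\emph{Step 3: accuracy.} The true probabilities $p_b$ are proportional to $\prod_{K\ni i}\psi_K(b,X_{K\setminus\{i\}})$. If we replace the zeros of the factors by a positive number, we obtain a model $Q_w$ on $\Nb_i$. Letting this number tend to zero shows that $\ell_i^*(\Nb_i)\le\ell_i^0$. Together with \eqref{eq:vbar} and \eqref{eq:mdl}, and allowing for the numerical error $2$, this proves \eqref{eq:acc1} with
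\[
\eta=D\log(N+1)+10\Lambda .
\]
Condition \eqref{eq:acc2} holds because $\ell_i^*$ is nonincreasing and $\eta\ge2$.

Put $\Gamma=384(k/\theta)\gamma^{-1}\log(2q/\gamma)$. The condition $(L+2)\eta<\tau$ follows from $N>\Gamma\eta$. By concavity of the logarithm, $\Gamma D\log(N+1)\le\Gamma D\log(2\Gamma D)+N/2$. So it suffices that $N>2\Gamma D\log(2\Gamma D)+20\Gamma\Lambda$. Each of $k/\theta$, $1/\gamma$ and $q$ is $O(D)$, so $\log(2\Gamma D)=O(\log D)$. The stated bound on $N$ is therefore enough.

\emph{Step 4: computing the loss.} We must approximately minimize the convex function
\[
\Phi(w)=\sum_t\log\sum_b\exp\langle w,d_{t,b}\rangle,\qquad d_{t,b}=\phi(b,x_S^{(t)})-\phi(x_i^{(t)},x_S^{(t)}).
\]
The vectors $d_{t,b}$ have entries in $\{0,\pm1\}$, and each inner sum is at least $1$. Take any $w$ with $\Phi(w)\le\Phi(0)=N\log q$. Then $\langle w,d_{t,b}\rangle\le N\log q$ for all $t$ and $b$. The polyhedron
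\[
\big\{w':\ \langle w',d_{t,b}\rangle\le\max\{\langle w,d_{t,b}\rangle,-\log(Nq)\}\ \text{ for all }t,b\big\}
\]
contains $w$, and its right-hand sides have absolute value at most $Nq$. Cramer's rule, applied to a minimal face, gives a point $w'$ in it with $\|w'\|_\infty\le D!\,Nq$. Passing from $w$ to $w'$ increases each inner sum by at most $1/N$, so $\Phi(w')\le\Phi(w)+1$.

Hence the minimum of $\Phi$ on the cube of radius $D!\,Nq$ is within $1$ of $\ell_i^*(S)$. The ellipsoid method minimizes a convex function on a cube to within $1$, using a number of operations and evaluations that is polynomial in the dimension and in the logarithms of the radius and the Lipschitz constant \cite{gls}. The partial derivatives of $\Phi$ are bounded by $N$, so one loss costs $\mathrm{poly}(D,N)$ operations. Since $D$, $s$, $1/\theta$ and $\log n$ are at most $N$, the running time follows from \eqref{eq:cost}.

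\subsection{Proof of Proposition \ref{prop:lowerd}}\label{app:lowerd}

Let $p\le1/2$ have binary entropy $\gamma$. Since $\gamma\le1/2$, we have $p<1/e$, so $p\le p\log(1/p)\le\gamma$. Hence $1/p\ge\gamma^{-1}\log(1/\gamma)$.

Fix $\lfloor n/2\rfloor$ disjoint pairs of nodes, and make each pair an edge independently with probability $1/2$. On an edge, the two variables equal the same Bernoulli$(p)$ variable, independently across edges. All other variables are identically zero. Each of these models satisfies Assumption \ref{asm:disc}.

An edge produces only zeros with probability $(1-p)^N\ge e^{-2pN}$. The Bayes error for one pair is therefore at least $\frac12e^{-2pN}$. The pairs are independent, so any estimator succeeds with probability at most $\exp(-\frac12\lfloor n/2\rfloor e^{-2pN})$. For this to be at least $1/2$ we need $e^{-2pN}\le5/n$, that is, $N\ge\log(n/5)/(2p)$.

\end{document}
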